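# Does Token Normalization Cost In-Context Compression One Dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear self-attention can compress $M$ in-context examples into $M$ dimensions by gradient descent on a Gram-matching loss, with exponential convergence. Experiments suggest that normalizing the compressed tokens changes little. We determine how far the dimension can be lowered under this normalization, for a context of unit vectors of rank $r$.

(1) It cannot in general be lowered to $r$. For every $r\ge2$ we give contexts with exponentially many spurious local minima, each of which causes a misclassification.

(2) It can be lowered to $r+1$: every local minimum then reproduces the Gram matrix exactly, whatever $M$ is. With a small step size, almost every initialization converges to zero loss in dimension $r+2$ or more. The same holds in dimension $r+1$ outside an explicit degenerate family of contexts.

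(3) The spare dimension costs the exponential rate. When $r<M$, the loss of these trajectories after $\ell$ layers is $\Theta(\ell^{-2})$.

(4) For contexts of any rank and dimension $d\ge10$, every local minimum has squared reconstruction error within an absolute constant of that of PCA with $\lfloor d/4\rfloor$ components.

## 1 Introduction

Few-shot classification in context depends on comparing examples with one another. De Senneville et al. (2026) found that vision-language models make these comparisons in a subspace of about ten dimensions. To explain this, they built a linear attention circuit that writes a short code for each example, so that the codes have the same Gram matrix as the inputs.

Their convergence theorem omits normalization and uses at least one dimension per example. They examine normalization numerically, with 9 examples in 32 dimensions, and observe almost no effect.

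A context whose examples fall into a few classes should need far fewer dimensions than it has examples. Without normalization this is true: the loss has no spurious local minimum once the code dimension $d$ reaches the rank $r$ of the context. We ask what remains true when the codes are normalized, and find a sharp threshold.

**We make three contributions.**

- (I) We construct attracting traps at $d=r$.
- (II) We prove that $d=r+1$ removes every spurious local minimum, and we determine the resulting rate of convergence.
- (III) We extend the guarantee, approximately, to contexts of arbitrary rank.

| Dimension | Spurious local minima | Random initialization, small step size |
|---|---|---|
| $d=r\ge 2$ | for some contexts | trapped with positive probability on those contexts |
| $d=r+1$, $r<M$ | none | almost surely $\Theta(\ell^{-2})$, if the context is not exceptional |
| $d\ge r+2$, $r<M$ | none | almost surely $\Theta(\ell^{-2})$ |
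| $d\ge r=M$ | none | almost surely exponential |

## 2 Related Work

**Attention as an Optimizer.** Linear attention can implement gradient descent in context (von Oswald et al., 2023). Maulen-Soto and Boyer (2026) relate trained attention to PCA. Normalized attention has been studied as a particle system on the sphere (Geshkovski et al., 2025; Kuehn and Yoon, 2026), with different interactions from the one considered here.

**Low-Rank Factorization.** The unconstrained Gram loss has no spurious local minima (Baldi and Hornik, 1989; Ge et al., 2017). Spare dimensions are known to slow its gradient descent to $\ell^{-2}$ (Xiong et al., 2024). What is new about our rate is that normalization can make the spare dimension unavoidable.

With unit columns, the loss defines the nearest low-rank correlation matrix problem (Grubišić and Pietersz, 2007). Benedetto and Fickus (2003) settled its landscape for orthonormal inputs. Rank-deficient second-order critical points are globally optimal (Journée et al., 2010), which settles $d\ge M$. We know of no earlier exact guarantee for general contexts with $d<M$.

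For *linear* objectives on products of spheres, there are generic guarantees at $d\approx\sqrt{2M}$ (Boumal et al., 2016), additive guarantees (Mei et al., 2017), and exact results for synchronization (McRae and Boumal, 2024). Section E borrows the averaging over tangent directions used in the last two works.

**Distance Geometry.** The closest problem is the squared stress, which matches squared distances between points in Euclidean space. It has spurious local minima in the true dimension (Song et al., 2025; Criscitiello et al., 2025), and one extra dimension was conjectured to remove them. The worst-case guarantee of Criscitiello et al. needs a dimension that grows with the number of points. A later preprint (Criscitiello, 2026), as we recall it, needs about twice the true dimension. We prove the one-extra-dimension statement for the spherical problem and make no claim about the Euclidean one.

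## 3 Preliminaries

**Context.** The inputs are unit vectors $X=[x_1,\dots,x_M]\in\mathbb R^{D\times M}$. Their Gram matrix $G=X^\top X$ has rank $r$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The codes are unit vectors $Z=[z_1,\dots,z_M]\in(S^{d-1})^M$, where $2\le d\le D$. The loss is
$$\mathcal E(Z)=\tfrac14\|E\|_F^2,\qquad E=Z^\top Z-G .$$

**Circuit.** A layer applies the non-causal linear attention update of de Senneville et al., followed by the normalization from their numerical study:
$$Z_{\ell+1}=\Psi(Z_\ell),\qquad \Psi(Z)=\operatorname{normalize}\big(Z-\eta ZE\big).\tag{1}$$
Here "normalize" rescales each column to unit length. Statements about trajectories assume a fixed step size $0<\eta\le 1/(6M)$. Statements about critical points do not involve $\eta$.

**Terminology.** Critical points and local minima are those of $\mathcal E$ on $(S^{d-1})^M$. A critical point is *second-order critical* if its Hessian is positive semidefinite. Every local minimum has this property. "Almost every" refers to the uniform measure, which is the law of normalized Gaussian codes.

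## 4 Normalization Creates Traps

Consider a context with $r$ perfectly separated classes, one of them smaller than the others.

**Theorem 1.** *Let $d=r\ge2$, $n\ge2$ and $m>2n$. Let the context consist of $m$ copies of each of $e_1,\dots,e_{r-1}$ and $n$ copies of $e_r$. Encode each large class by its own basis vector. Encode $n_+\ge1$ tokens of the small class by $e_r$, and the other $n_-\ge1$ by $-e_r$.*

*Then this code is a local minimum, with loss $2n_+n_-$. Its orbit under $O(d)$ attracts an open set of initializations of (1).*

These traps have $2^{n-1}-1$ different Gram matrices. The smallest instance has seven tokens. The orbit is a strict local minimum, so a nearby local minimum survives any sufficiently small perturbation of the context.

Take as query a token from the smaller half of the split class. Its dot product with the centroid of its classmates is negative, while its dot product with every other centroid is zero. The nearest centroid classifier therefore errs. When $n_+=n_-$, it errs on every token of that class.

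**A normalized circuit can fail on noiseless classes even though its dimension is enough to represent them exactly.** The proof is in Section B.

## 5 Why One Spare Dimension Is Enough

### 5.1 The Landscape

Call a context *exceptional* if it contains a nonempty set of tokens that are equal up to sign, are orthogonal to all other tokens, and whose number is a multiple of three.

**Theorem 2.** *Let the context have rank $r$.*

*(a) If $d\ge r+1$, every local minimum has $Z^\top Z=G$.*

*(b) Every second-order critical point has $Z^\top Z=G$ in each of these cases: $d\ge r+2$; $d\ge M$; or $d=r+1$ and the context is not exceptional.*

The exception is real. For three identical inputs and $d=2$, three codes at mutual angles $120^\circ$ form a critical point with zero Hessian and positive loss.

The proof, in Section C, examines the token with the largest Lagrange multiplier $\bar\nu$. At a spurious point, first-order conditions force at least $d-r+1$ eigenvalues of $ZZ^\top$ to be at most $\bar\nu$. Second-order conditions allow at most two, and allow two only in the $120^\circ$ configuration.

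### 5.2 Convergence

**Theorem 3.** *Consider (1) with $0<\eta\le1/(6M)$.*

*(a) Every trajectory converges to a critical point. For almost every $Z_0$ the limit is second-order critical. In the cases of Theorem 2(b), therefore, $\mathcal E(Z_\ell)\to0$ for almost every $Z_0$.*

*(b) Suppose $\mathcal E(Z_\ell)\to0$. If $\operatorname{rank}Z_0=r$, the loss decays exponentially. If $\operatorname{rank}Z_0>r$, then $\mathcal E(Z_\ell)=\Theta(\ell^{-2})$. The constants may depend on $X$, $\eta$ and $Z_0$.*

For $r=M\le d$, this gives a proof, at small step sizes, that normalization preserves exponential convergence. For the contexts of Theorem 1 the conclusion is different. Dimension $d<r$ cannot fit them, $d=r$ has traps, and for $d>r$ almost every $Z_0$ has rank greater than $r$.

**On those contexts, no choice of dimension gives exponential convergence to zero loss from almost every initialization.** The proof is in Section D.

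## 6 Contexts of Arbitrary Rank

Real features are only approximately of low rank. Define
$$\operatorname{dist}(Z,X)=\min_{Q^\top Q=I_d}\|QZ-X\|_F,\qquad \tau_k=\sum_{j>k}\lambda_j .$$
The quantity $\tau_k$ is the squared reconstruction error of uncentred PCA with $k$ components. Every code satisfies $\operatorname{dist}(Z,X)^2\ge\tau_d$.

**Theorem 4.** *For every context of unit vectors and every $0\le k\le d-5$, every second-order critical point satisfies*
$$\operatorname{dist}(Z,X)^2\le\frac{d}{d-k}\big(176\,d\,\lambda_{k+1}+26\,\tau_k\big),$$
*where $\lambda_j=0$ for $j>M$. In particular, if $d\ge10$, then $\operatorname{dist}(Z,X)^2\le1460\,\tau_{\lfloor d/4\rfloor}$.*

The constants are not optimized. The bound has no dependence on $M$ beyond the spectrum, and none on the condition number. By Theorem 3(a), it applies to the limit of almost every trajectory. By Theorem 1, no finite multiple of $\tau_d$ could serve as a bound. The proof is in Section E.

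## 7 Conclusion

Under normalization, the worst-case dimension needed to exclude spurious local minima is exactly $r+1$ for contexts of rank $r\ge2$. This is far below one dimension per example when the context has few classes. For $r<M$, the price is polynomial convergence from random initializations.

**Future Work.** We have not determined whether almost every trajectory succeeds on exceptional contexts at $d=r+1$. Nor do we know whether the five spare dimensions in Theorem 4 can be reduced to two.

**Limitations.** We analyze the idealized circuit (1), which differs from pre-normalization of a whole residual stream. Our step size is smaller than the one in the experiments of de Senneville et al. Theorem 1 gives a positive trapping probability without estimating it. Initializing by a random projection of $X$ gives rank at most $r$, so the almost-everywhere statements do not cover it when $r<M$.

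**AI use statement.** This paper was written by an AI model. It reports no experiments, and its proofs have not been machine-checked.

## References

- Absil, Mahony, Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*
- Baldi, Hornik (1989). Neural networks and principal component analysis. *Neural Networks.*
- Benedetto, Fickus (2003). Finite normalized tight frames. *Adv. Comput. Math.*
- Boumal, Voroninski, Bandeira (2016). The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS.*
- Criscitiello (2026). Doubling the dimension yields a benign landscape for the squared-stress. Preprint.
- Criscitiello, McRae, Rebjock, Boumal (2025). Sensor network localization has a benign landscape after low-dimensional relaxation. Preprint.
- de Senneville, Bou, Anger, Grompone, Facciolo (2026). Are in-context images worth 10 dimensions? arXiv:2609.37659.
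- Ge, Jin, Zheng (2017). No spurious local minima in nonconvex low rank problems. *ICML.*
- Geshkovski, Letrouit, Polyanskiy, Rigollet (2025). A mathematical perspective on Transformers. *Bull. AMS.*
- Grubišić, Pietersz (2007). Efficient rank reduction of correlation matrices. *Linear Algebra Appl.*
- Journée, Bach, Absil, Sepulchre (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*
- Kuehn, Yoon (2026). Spectral selection in symmetric self-attention dynamics. arXiv:2604.26085.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*
- Martínez (1994). Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.*
- Maulen-Soto, Boyer (2026). Attention-based PCA. arXiv:2605.18315.
- McRae, Boumal (2024). Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*
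- Mei, Misiakiewicz, Montanari, Oliveira (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT.*
- Song, Gonçalves, Jung, Lavor, Mucherino, Wolkowicz (2025). On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems. *Linear Algebra Appl.*
- von Oswald et al. (2023). Transformers learn in-context by gradient descent. *ICML.*
- Xiong, Ding, Du (2024). How over-parameterization slows down gradient descent in matrix sensing. *ICLR.*

# Supplementary Material

## A Optimality Conditions

Write $Y=Z^\top Z$, $A=ZZ^\top$ and $B=ZX^\top$. Let $a_1\le\dots\le a_d$ be the eigenvalues of $A$. The Euclidean gradient of $\mathcal E$ is $ZE$, with columns $g_i=Az_i-Bx_i$. Define
$$\nu_i=\langle g_i,z_i\rangle=\sum_jE_{ij}Y_{ij},\qquad \bar\nu=\max_i\nu_i,\qquad S=E-\operatorname{diag}(\nu).$$
The gradient on the product of spheres is $ZS$. Since $E$ has zero diagonal, $\langle S,E\rangle=\|E\|_F^2$.

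**First order.** At a critical point,
$$Bx_i=(A-\nu_iI)z_i .\tag{2}$$
Multiplying by $z_i^\top$ and summing over $i$ gives
$$BB^\top=A(A-\bar\nu I)+\sum_j(\bar\nu-\nu_j)z_jz_j^\top .\tag{3}$$

**Second order.** For $V=[v_1,\dots,v_M]$ with $v_i\perp z_i$, the Hessian is
$$H(V)=\langle S,V^\top V\rangle+\tfrac12\|Z^\top V+V^\top Z\|_F^2.\tag{4}$$
Expanding the square,
$$H(V)=\sum_iv_i^\top(A-\nu_iI)v_i+\sum_{i,j}\Big[E_{ij}\langle v_i,v_j\rangle+\langle v_i,z_j\rangle\langle v_j,z_i\rangle\Big].\tag{5}$$
The terms with $i=j$ in the last sum vanish.

**Lemma A** (cf. Journée et al., 2010). *A second-order critical point has $E=0$ if $A$ is singular or $d\ge M$.*

*Proof.* Suppose $u\in\ker A$ is a unit vector. For any $y\in\mathbb R^M$, the direction $V=uy^\top$ is tangent and $H(V)=y^\top Sy$. So $S\succeq0$. Since $\langle S,Y\rangle=0$, we get $\|E\|_F^2=-\langle S,G\rangle\le0$.

If $A$ is nonsingular and $d\ge M$, then $Z$ is square and invertible. Hence $S=0$, and again $E=0$. ∎

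## B Proof of Theorem 1

### B.1 The code is critical and $S\succeq-2nI$

Write the codes of the small class as $s_ie_r$ with $s_i=\pm1$. The matrix $E$ is supported on this class, where $E_{ij}=s_is_j-1$. So $\mathcal E=2n_+n_-$ and each $g_i$ is parallel to $z_i$.

The multipliers are $\nu_i=\sum_j(1-s_is_j)$ on the small class and zero elsewhere. Therefore
$$y^\top Sy=-2\sum_{s_i=1,\;s_j=-1}(y_i+y_j)^2\ \ge\ -2n\sum_{i\text{ small}}y_i^2 ,$$
where we used $(y_i+y_j)^2\le n\,(y_i^2/n_-+y_j^2/n_+)$.

### B.2 The Hessian is positive definite modulo rotations

The directions $\Omega Z$ with $\Omega$ antisymmetric are tangent to an orbit of critical points, so they lie in the kernel of $H$.

Let $\bar v_c$ be the mean of $v_j$ over the large class $c$. After subtracting a suitable $\Omega Z$ from $V$, we may assume that
$$\bar v_{c,r}=0,\qquad \bar v_{c,c'}=\bar v_{c',c}\qquad(c,c'<r).$$

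In the second term of (4), the pairs made of a large-class token and a small-class token contribute
$$\sum_{c<r}\sum_{j\in c}\sum_{i\text{ small}}(s_iv_{j,r}+v_{i,c})^2=n\sum_{j\text{ large}}v_{j,r}^2+m\sum_{i\text{ small}}\|v_i\|^2 .$$
Two distinct large classes $c,c'$ contribute
$$m\sum_{j\in c}v_{j,c'}^2+m\sum_{j\in c'}v_{j,c}^2+2m^2\bar v_{c,c'}^2 .$$
Combining these with B.1,
$$H(V)\ge(m-2n)\sum_{i\text{ small}}\|v_i\|^2+n\sum_{j\text{ large}}\|v_j\|^2 .$$

### B.3 The orbit attracts an open set

Let $\mathcal O$ be the orbit and $\delta(\cdot)$ the distance to it. By B.2 and the Morse–Bott lemma, $\mathcal O$ has a neighbourhood $\mathcal U$ that contains no other critical point, and on which $\mathcal E\ge\mathcal E(\mathcal O)+c\,\delta^2$ for some $c>0$.

The map $\Psi$ is continuous and fixes $\mathcal O$ pointwise. Choose $\rho>0$ so that $\{\delta\le\rho\}$ and its image under $\Psi$ lie in $\mathcal U$. The loss does not increase along trajectories (D.1), so the open set
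$$\{\delta<\rho,\ \ \mathcal E<\mathcal E(\mathcal O)+c\rho^2\}$$
is invariant. Its trajectories converge to critical points (D.1), which must lie in $\mathcal O$. ∎

## C Proof of Theorem 2

Let $d>r$, and let $Z$ be second-order critical with $E\ne0$. Lemma A gives $A\succ0$, and it also settles the case $d\ge M$. We have $\bar\nu>0$, since otherwise (3) would give $\operatorname{rank}B=d>r$.

Split $\mathbb R^d=F\oplus U$, where $F$ is spanned by the eigenvectors of $A$ with eigenvalue at most $\bar\nu$, and $U$ by the others.

**Proof outline.**

- First-order conditions give $\dim U\le r-1$.
- Second-order conditions give $\dim F\le2$. Hence $d=r+1$.
- In that case the context is exceptional, and the loss can be decreased at third order.

### C.1 Few eigenvalues exceed the largest multiplier: $\dim U\le r-1$

Fix $i$ with $\nu_i=\bar\nu$. Let $t\in\mathbb R$, and let $h$ lie in the span of the eigenvectors with eigenvalue at least $\bar\nu$. Use coordinates in an eigenbasis of $A$, and put $\kappa_p=1-\bar\nu/a_p$. Equations (2) and (3) give
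$$\|B^\top h+tx_i\|^2=h^\top A(A-\bar\nu I)h+\sum_j(\bar\nu-\nu_j)\langle h,z_j\rangle^2+2t\,h^\top(A-\bar\nu I)z_i+t^2 .$$
Completing the square,
$$\|B^\top h+tx_i\|^2=\sum_j(\bar\nu-\nu_j)\langle h,z_j\rangle^2+\sum_{a_p>\bar\nu}\kappa_p(a_ph_p+tz_{i,p})^2+t^2\Big(1-\sum_{a_p>\bar\nu}\kappa_pz_{i,p}^2\Big).$$
In these sums $0<\kappa_p<1$, and $\|z_i\|=1$. So the last bracket is positive and all terms are nonnegative. Therefore
$$B^\top h+tx_i=0\ \Longrightarrow\ t=0,\quad Ah=\bar\nu h,\quad \nu_j=\bar\nu\text{ whenever }\langle h,z_j\rangle\neq0 .\tag{6}$$

In particular, $(h,t)\mapsto B^\top h+tx_i$ is injective on $U\times\mathbb R$. Its image lies in the column space of $X$, so $\dim U+1\le r$.

### C.2 Few eigenvalues are at most the largest multiplier: $\dim F\le2$

Let $i$ be any token with $\nu_i=\bar\nu$, and let $u\in F\cap z_i^\perp$ be a unit vector. Move only token $i$, in direction $u$. By (5), the Hessian value is $u^\top(A-\bar\nu I)u$. This is nonpositive because $u\in F$, so it is zero. Hence $Au=\bar\nu u$.

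A null vector of a positive semidefinite form lies in its kernel. Pairing this direction with a move of token $j$ in (5) gives
$$E_{ij}\langle u,v\rangle+\langle u,z_j\rangle\langle v,z_i\rangle=0\qquad\text{for all }j\ne i\text{ and }v\perp z_j .\tag{7}$$

Suppose $\dim F\ge3$. For each $j\neq i$, choose $u\in F$ orthogonal to both $z_i$ and $z_j$, and take $v=u$. Then (7) gives $E_{ij}=0$ for every $j$. So $\nu_i=\sum_jE_{ij}Y_{ij}=0$, contradicting $\bar\nu>0$.

Thus $d\le(r-1)+2$. This proves the theorem for $d\ge r+2$. From now on $d=r+1$, $\dim F=2$ and $\dim U=r-1$.

### C.3 The remaining case is a $120^\circ$ configuration

**The matrix $A$ equals $\bar\nu I$ on $F$.** By C.2 there is a unit vector $h\in F$ with $Ah=\bar\nu h$. For any such $h$, the space $(U\oplus\mathbb Rh)\times\mathbb R$ has dimension $r+1$. So the map in (6) has a kernel on this space, and by (6) the kernel is spanned by $(h,0)$. Hence $\nu_j=\bar\nu$ whenever $\langle h,z_j\rangle\ne0$.

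Such a $j$ exists because $A\succ0$. Applying C.2 to token $j$ gives an eigenvector in $F\cap z_j^\perp$ with eigenvalue $\bar\nu$. It is not parallel to $h$, so $A=\bar\nu I$ on $F$.

The argument now applies to every unit $h\in F$. Let $J$ be the set of tokens whose codes have nonzero projection on $F$. Then $J\neq\emptyset$, and $\nu_j=\bar\nu$ for all $j\in J$.

**The codes in $J$ lie in $F$.** For $i\in J$, let $u_i$ be a unit vector spanning $F\cap z_i^\perp$. Choose $j$ with $\langle u_i,z_j\rangle\ne0$. Then $j\in J$, and the projections of $z_i$ and $z_j$ on $F$ are not parallel. So $\langle u_j,z_i\rangle\ne0$, and $u_i,u_j$ span $F$.

By (7), the nonzero vector $E_{ij}u_i+\langle u_i,z_j\rangle z_i$ is a multiple of $z_j$. Since $z_j$ is not parallel to $z_i$, it follows that $u_i\in\operatorname{span}(z_i,z_j)$. By symmetry, $u_j$ lies in this plane too. Hence the plane is $F$, and $z_i\in F$.

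**The inputs in $J$ are equal up to sign and orthogonal to the rest.** For $i\in J$, equation (2) now gives $Bx_i=0$. So $x_i$ is orthogonal to $B^\top U$, which has dimension $r-1$ inside the column space of $X$. All these inputs therefore lie on one line. Changing the signs of both $x_i$ and $z_i$ preserves the loss, so we may assume they are equal.

For $i\in J$ and $j\notin J$, taking $u=v=u_i$ in (7) gives $E_{ij}=0$. Since $Y_{ij}=0$, we get $G_{ij}=0$.

**The angles are $0$ or $120^\circ$.** For distinct $i,j\in J$ whose codes make an angle $\theta$, take $u=u_i$ and $v=u_j$ in (7). This gives
$$(\cos\theta-1)\cos\theta-\sin^2\theta=0,$$
so $\cos\theta\in\{1,-\tfrac12\}$. The codes in $J$ thus occupy vertices of an equilateral triangle. Since $A=\bar\nu I$ on $F$, each of the three vertices carries the same number $n$ of codes. So the context is exceptional, which proves (b).

### C.4 This configuration is not a local minimum

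Within $F$, move the three groups to the angles $0$, $2\pi/3+t$ and $4\pi/3-t$. Only pairs inside $J$ are affected. With $\phi(\theta)=(1-\cos\theta)^2$, the loss is a constant plus
$$\tfrac{n^2}{2}\big[2\phi(2\pi/3+t)+\phi(2\pi/3-2t)\big].$$
We have $\phi''(2\pi/3)=0$ and $\phi'''(2\pi/3)=-3\sqrt3$. So the loss changes by $\frac{3\sqrt3}{2}n^2t^3+O(t^4)$, which is negative for small $t<0$. This proves (a). ∎

## D Proof of Theorem 3

### D.1 Descent and convergence to a critical point

If all columns of $Z$ have norm at most one, the Euclidean Hessian of $\mathcal E$ has eigenvalues in $[-M,3M]$. On the product of spheres we also have $\eta\|g_i\|\le2M\eta\le\frac13$.

Put $p_i=z_i-\eta g_i$ and $Z^+=\Psi(Z)$. Since $z_i^+$ is the unit vector nearest to $p_i$,
$$\langle g_i,z_i^+-z_i\rangle\le-\tfrac1{2\eta}\|z_i^+-z_i\|^2 .$$
The sine of the angle between $z_i$ and $p_i$ is $\eta\|(ZS)_i\|/\|p_i\|$. So $\|Z^+-Z\|_F\ge\frac34\eta\|ZS\|_F$. Taylor's formula now gives
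$$\mathcal E(Z)-\mathcal E(Z^+)\ \ge\ \tfrac1{4\eta}\|Z^+-Z\|_F^2\ \ge\ \tfrac3{16}\|ZS\|_F\|Z^+-Z\|_F\ \ge\ \tfrac\eta8\|ZS\|_F^2 .\tag{8}$$

The next argument is standard (Absil et al., 2005). Let $\delta_\ell=\mathcal E(Z_\ell)-\lim_j\mathcal E(Z_j)$. If some $\delta_\ell$ is zero, the trajectory is constant from then on. Otherwise we use the Łojasiewicz inequality for an analytic function on a compact analytic manifold. It gives $c>0$ and $\theta\in(0,1)$ with $\|Z_\ell S_\ell\|_F\ge c\,\delta_\ell^\theta$ for large $\ell$. With (8) and concavity,
$$\|Z_{\ell+1}-Z_\ell\|_F\le C\big(\delta_\ell^{1-\theta}-\delta_{\ell+1}^{1-\theta}\big).$$
The trajectory has finite length, so it converges. By (8), its limit is critical.

### D.2 Almost every limit is second-order critical

We use Theorem 2 of Lee et al. (2019). It concerns a $C^1$ self-map of a manifold whose derivative is everywhere invertible. For such a map, the points whose orbits converge to a fixed point with a derivative eigenvalue of modulus greater than one form a null set.

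The derivative of $\Psi$ sends a tangent direction $V$ to the matrix with columns
$$\|p_i\|^{-1}P_{p_i^\perp}\big(v_i-\eta(\nabla^2\mathcal E\,V)_i\big),$$
where $P_{p_i^\perp}$ is the projection onto $p_i^\perp$. The angle between $z_i$ and $p_i$ has sine at most $\frac13$, so $\|P_{p_i^\perp}v_i\|\ge\frac{\sqrt8}3\|v_i\|$. Also $\eta\|\nabla^2\mathcal E\,V\|_F\le\frac12\|V\|_F$. Hence the derivative is invertible.

At a critical point the derivative equals $I-\eta\Theta H$, where $\Theta$ multiplies column $i$ by $(1-\eta\nu_i)^{-1}>0$. This operator is similar to $I-\eta\Theta^{1/2}H\Theta^{1/2}$. It therefore has an eigenvalue greater than one whenever $H$ has a negative eigenvalue. This proves (a).

### D.3 Two gradient inequalities near zero loss

Let $\varepsilon=\|E\|_F$ be small. Let $s$ be the $(r+1)$-st largest eigenvalue of $Y$, taken to be zero if $r=M$. Weyl's inequality gives $s\le\varepsilon$. Constants below depend only on $X$, $d$ and $\eta$.

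Use the singular value decomposition to write $Z=\hat Z+W$, where $\hat Z$ keeps the $r$ largest singular values. These are at least $\sqrt{\lambda_r/2}$, and $\|W\|_F^2\le ds$. Let $P$ project onto the row space of $\hat Z$, and put
$$\Pi=I-P,\qquad R=\hat Z^\top\hat Z-G=E-W^\top W .$$
Then $\|R\|_F=O(\varepsilon)$. From $G\Pi=-R\Pi$ and $G\preceq G^2/\lambda_r$, we get $\|\Pi G\Pi\|_F=O(\varepsilon^2)$.

Using the pseudoinverse of $\hat Z^\top$, define $V_1=(\hat Z^\top)^{\dagger}(R-\frac12RP)$ and $V_2=V_1+\frac12W$. Then
$$Z^\top V_1+V_1^\top Z=E-W^\top W+\Pi G\Pi,\qquad Z^\top V_2+V_2^\top Z=E+\Pi G\Pi .$$
Take inner products with $S$, using $\langle S,E\rangle=\varepsilon^2$ and $\|S\|_F=O(\varepsilon)$:
$$2\langle ZS,V_1\rangle\ge\varepsilon^2-O(\varepsilon s+\varepsilon^3),\qquad 2\langle ZS,V_2\rangle\ge\varepsilon^2-O(\varepsilon^3).$$
Moreover $\|V_1\|_F=O(\varepsilon)$ and $\|V_2\|_F=O(\sqrt\varepsilon)$. So there are constants $c,K>0$ such that, for small $\varepsilon$,
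$$\|ZS\|_F\ge c\,\varepsilon^{3/2},\qquad\text{and}\qquad\|ZS\|_F\ge c\,\varepsilon\ \text{ if }\varepsilon\ge Ks .\tag{9}$$

### D.4 The rate

Equations (8) and (9) give $c'>0$ and $\rho<1$ such that, for large $\ell$,
$$\varepsilon_{\ell+1}\le\varepsilon_\ell-c'\varepsilon_\ell^2,\qquad\text{and}\qquad\varepsilon_{\ell+1}\le\rho\,\varepsilon_\ell\ \text{ if }\varepsilon_\ell\ge Ks_\ell .$$
The first inequality gives $\varepsilon_\ell=O(1/\ell)$.

Each layer multiplies $Z$ on the right by $(I-\eta E)\operatorname{diag}(\|p_i\|^{-1})$. This matrix is invertible, because $\eta\|E\|_2\le\frac16$. It is also within $O(\varepsilon)$ of the identity. So the rank is preserved, and
$$s_{\ell+1}\ge(1-C\varepsilon_\ell)\,s_\ell .$$

If $\operatorname{rank}Z_0=r$, then $s_\ell=0$ for all $\ell$, and the decay is exponential.

If $\operatorname{rank}Z_0>r$, then $s_\ell>0$ for all $\ell$. For large $\ell$, the ratio $\varepsilon_\ell/s_\ell$ decreases whenever it is at least $K$, and it at most doubles otherwise. So it is bounded, and $s_{\ell+1}\ge(1-C's_\ell)s_\ell$ for some $C'$. Eventually $1/s_{\ell+1}\le1/s_\ell+2C'$, which gives $\varepsilon_\ell\ge s_\ell=\Omega(1/\ell)$. Since $\mathcal E=\varepsilon^2/4$, this proves (b). ∎

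## E Proof of Theorem 4

Put $q=d-k\ge5$, $\lambda=\lambda_{k+1}$, $\tau=\tau_k$ and $a=a_2$. By Lemma A and Theorem 2, we may assume $A\succ0$ and $\lambda>0$.

Move token $i$ alone, orthogonally to $z_i$ and within the span of the first two eigenvectors of $A$. By (5), $\nu_i\le a$ for every $i$. This is the usual multiplier bound for a quadratic on a sphere (Martínez, 1994).

**Proof outline.**

- The reconstruction error is at most $2da$.
- If $a$ is large, a reweighted copy of $E$ has a large positive part.
- That matrix has zero trace, so its negative part is equally large. The Hessian bounds the negative part.

### E.1 Reconstruction: $\operatorname{dist}(Z,X)^2\le2da$

By (3), $BB^\top\succeq A(A-aI)$. So the $p$-th smallest of the $d$ singular values of $B$ is at least $a_p-a$. Summing, the nuclear norm satisfies $\|B\|_*\ge M-da$. Finally, $\operatorname{dist}(Z,X)^2=2M-2\|B\|_*$.

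### E.2 A lower bound on the positive part

For $h$ in the row space of $Z$ we have $Sh=0$. Therefore
$$h^\top Yh-h^\top Gh=h^\top Eh=\sum_i\nu_ih_i^2\le a\|h\|^2 .$$
The vectors in this row space that are orthogonal to the top $k$ eigenvectors of $G$ form a space of dimension at least $q$. On it $h^\top Gh\le\lambda\|h\|^2$. By the Courant–Fischer theorem,
$$a_q\le a+\lambda .\tag{10}$$

Impose also orthogonality to an eigenvector of $Y$ with eigenvalue $a_1$. This leaves a space $L$ of dimension at least $q-1$ on which $h^\top Yh\ge a\|h\|^2$. Hence $h^\top Eh\ge(a-\lambda)\|h\|^2$ on $L$.

Set $b_i=a+7\lambda-\nu_i\ge7\lambda$. For any $M\times M$ matrix $N$, write $\tilde N_{ij}=N_{ij}/\sqrt{b_ib_j}$. On $L$ we have $\sum_ib_ih_i^2\le8\lambda\|h\|^2$.

Let $\tilde E_+$ be the positive part of $\tilde E$, and put $\Lambda=\operatorname{tr}\tilde E_+$. Testing $\tilde E$ on the vectors $(\sqrt{b_i}\,h_i)_i$ with $h\in L$ gives
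$$\Lambda\ge(q-1)\,\frac{a-\lambda}{8\lambda}.\tag{11}$$
If $a<\lambda$, this inequality is trivial.

### E.3 An upper bound on the negative part

Let $P_F$ project onto the span $F$ of the first $q$ eigenvectors of $A$. Write $w_i=P_Fz_i=\|w_i\|\hat w_i$, where $\hat w_i\in F$ is a unit vector, chosen arbitrarily if $w_i=0$. Define
$$P_i=P_F-\hat w_i\hat w_i^\top,\qquad T_{ij}=\langle\hat w_i,\hat w_j\rangle^2,\qquad\Gamma_{ij}=\langle w_i,w_j\rangle .$$
Both $T$ and $\Gamma$ are positive semidefinite, and $T$ has unit diagonal. Direct computation gives
$$\operatorname{tr}(P_iP_j)=q-2+T_{ij},\qquad\langle P_iw_j,P_jw_i\rangle=\Gamma_{ij}(T_{ij}-1).$$

For $y\in\mathbb R^M$, apply (5) to $v_i=y_iP_if$, and sum over $f$ in an orthonormal basis of $F$. By (10), $a_q-\nu_i\le b_i$. With $\circ$ denoting the entrywise product, we obtain
$$(q-1)\operatorname{diag}(b)+(q-2)E+E\circ T+\Gamma\circ T-\Gamma\succeq0 .$$
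Drop $-\Gamma$, rescale by the weights $b_i$, and use the Schur product theorem:
$$-(q-2)\tilde E\preceq(q-1)I+\tilde E_+\circ T+\tilde\Gamma\circ T .\tag{12}$$

Take the $k$ most negative eigenvalues of $\tilde E$, or all its negative eigenvalues if there are fewer. Let $\sigma$ be the sum of their absolute values. Take the trace of (12) on the corresponding eigenvectors. The last two matrices are positive semidefinite, with traces $\Lambda$ and $\sum_i\|w_i\|^2/b_i$. By (10),
$$(q-2)\sigma\le(q-1)k+\Lambda+\frac{q(a+\lambda)}{7\lambda}.$$

Next, $-\tilde E\preceq\tilde G$. The matrix $\tilde G$ is the sum of a matrix of rank at most $k$ and a positive semidefinite matrix of trace at most $\tau/(7\lambda)$. By Weyl's inequalities, the remaining negative eigenvalues of $\tilde E$ have total absolute value at most $\tau/(7\lambda)$.

Since $\operatorname{tr}\tilde E=0$, we conclude that $\Lambda\le\sigma+\tau/(7\lambda)$. Hence
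$$(q-3)\Lambda\le(q-1)k+\frac{(q-2)\tau+q(a+\lambda)}{7\lambda}.\tag{13}$$

### E.4 Combining the bounds

Equations (11) and (13) give
$$\Big[\frac{(q-3)(q-1)}8-\frac q7\Big](a-\lambda)\le qk\lambda+\frac{q\tau+2q\lambda}7 .$$
The bracket divided by $q^2$ increases for $q\ge5$, and at $q=5$ it equals $2/175>1/88$. Thus
$$a\le\lambda+\frac{88k\lambda+13\tau+26\lambda}{q}\le\frac{88\,d\lambda+13\tau}{q}.$$
With E.1, this proves the first bound.

For the second bound, let $d\ge10$, $k=\lfloor d/2\rfloor$ and $k_0=\lfloor d/4\rfloor$. Then $q\ge d/2\ge5$ and $\tau_k\le\tau_{k_0}$. Also
$$\lambda_{k+1}\le\frac{\tau_{k_0}}{k+1-k_0}\le\frac{4\tau_{k_0}}{d}.$$
Therefore $\operatorname{dist}(Z,X)^2\le2\,(704+26)\,\tau_{k_0}=1460\,\tau_{k_0}$. ∎
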